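# A Sharp Threshold for Stability and Delay in Multi-Cell Cooperative Networks with Large LRU Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The delay at a cache-enabled base station (BS) is usually computed by inserting hit probabilities into a queuing formula. This is exact for a fixed placement. Under least-recently-used (LRU) replacement there is feedback: a BS that misses often slows down, refreshes its contents less often, and misses even more. We determine when the formula survives this feedback. We consider a fixed number of BSs with independent Poisson requests, first-in-first-out queues and exponential service times. They pool their LRU caches by hashing, and the caches and the catalog grow in proportion under a limiting popularity profile. Let $\kappa$ be the largest ratio of mean miss time to mean hit time at a BS, and call the loads predicted by the characteristic time approximation *nominal*. If $\kappa<1+e^2$, then for every such profile a sufficiently large network is stable when all nominal loads are below one, and unstable when one of them exceeds one. In the first case the mean delays converge to the Pollaczek–Khinchine values. The constant is sharp: for every $\kappa>1+e^2$ there are unstable networks with all nominal loads below one. As $\kappa\to\infty$, the largest nominal load that guarantees stability is $\Theta(\ln\kappa/\kappa)$.

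## I. Introduction

Cooperation among BSs lets a request be served from the local cache, from the cache of another BS, or from the core network. The three routes take different amounts of time, so the cache contents determine how long requests wait at each BS. Sun, Chen and Liu [1] gave a closed form for the resulting delay under a fixed placement and used it to design greedy placements. Mahdian et al. [2] optimized fixed placements in general networks of queues.

Deployed caches often run LRU instead, which needs no knowledge of popularity. Its hit probabilities are given by the characteristic time approximation [3], [4]. This approximation has been justified for large caches [3], [5], [6], for competing flows [7], and for clusters organized by hashing [8]. It is natural to insert these hit probabilities into the delay formula of [1].

However, the justifications above take the request stream at the cache as given. When requests queue at the BSs, the caches see the *output* of the queues, which depends on the hits and misses. Related forms of feedback are known as thrashing [9] and metastable failure [10], and have recently been studied for the prefix caches of language model servers [11]–[13]. Queuing networks can also be unstable with all loads below one [14], [15]. The closed queuing model of LRU in [16] treats the hit ratio as a parameter, and the coupled queues of [17] have service rates determined by the queue lengths. To our knowledge, no earlier work tells us when the usual load condition and delay formula hold for queues that share LRU caches under general, overlapping demands.

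In this paper, we answer this question for large hashed LRU caches with the traffic and service model of [1]. If the miss-to-hit time ratio $\kappa$ is below $1+e^2\approx 8.39$, the load condition and the delay formula are asymptotically exact for every limiting popularity profile (Theorem 1). For every larger ratio they fail in some network (Theorem 2). We also find the order of the nominal load that remains safe for large $\kappa$ (Theorem 3).

The main difficulty is that the dynamics are not monotone. A BS that clears a backlog evicts the contents of some BSs and refreshes those of others, so congestion might circulate forever. We rule this out by showing that, below the threshold, the departure rates of the fluid model have bounded total variation over all time.

## II. System Model

This section describes the caches, the popularity of the contents and the service of requests.

### A. Network Architecture

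There are $K$ BSs $b_1,\dots,b_K$. A hash function partitions the catalog into sets $\mathcal F_1,\dots,\mathcal F_K$, and $b_l$ is the *home* of the contents in $\mathcal F_l$. BS $b_l$ keeps an LRU list of at most $C_l$ contents of $\mathcal F_l$.

We study a sequence of networks indexed by $N\to\infty$, with $C_l/N\to a_lc$, where $c>0$, $a_l\ge0$ and $\sum_l a_l=1$. If $a_l=0$, then $\mathcal F_l$ is empty. The number of BSs, the arrival rates and the mean service times do not depend on $N$.

### B. Content Characteristics

A request at $b_k$ is for content $f$ with probability $P_{k,f}$. Let $P_{\max}=\max_{k,f}P_{k,f}$. The following assumption holds throughout.

**Assumption 1.** There is a finite measure $\pi$ on $[0,\infty)^K$, with $\int p_k\,d\pi=1$ for all $k$ and $c<\pi(p\ne0)$, such that
$$\frac1N\sum_{f\in\mathcal F_l}\delta_{(NP_{1,f},\dots,NP_{K,f})}\to a_l\pi\quad\text{weakly, for each } l .$$
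Moreover, $P_{\max}=O(N^{-\alpha})$ for some $\alpha>0$.

The profile $\pi$ is otherwise arbitrary, so the cells may have identical, disjoint or partly overlapping interests. One example is a Zipf law with exponent below one on $N$ contents, hashed in proportion to the cache sizes.

### C. Traffic Characteristics

*1) User request.* Requests arrive at $b_k$ as a Poisson process of rate $\lambda_k>0$. The arrival processes and the requested contents are all independent.

*2) Service mechanism.* Each BS serves its requests one at a time in arrival order. When a request for $f$ enters service at $b_k$, it takes Route 1 if $f$ is cached at $b_k$, Route 2 if $f$ is cached at another BS, and Route 3 otherwise. When the service ends, $f$ is placed at the front of its home list. If the list overflows, its last content is evicted.

*3) Service rate.* A service on Route $i$ lasts $\tau_i$ times an independent unit exponential variable. As in [1], $\tau_2=k_2\tau_1$ and $\tau_3=k_3\tau_1$ with $1\le k_2\le k_3$.

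Let $Q_k$ be the number of requests at $b_k$. We may draw the content of a request when its service starts. The queue lengths, the lists, and the contents and routes in service then form a countable Markov chain. For large $N$, one fixed state with empty queues is reachable from every state: empty the queues and serve a fixed sequence of requests that fills all lists. The network is *stable* if the chain has a stationary distribution, which is then unique.

## III. Delay Analysis and Main Results

We first define the predicted load and delay and state our results. We then derive the fluid model used in the proofs. Inequalities between vectors are coordinatewise.

### A. Nominal Load and Delay

For $u\in[0,\infty)^K$, define
$$n(u)=\int(1-e^{-p\cdot u})\,d\pi,\qquad m_k(u)=\int p_ke^{-p\cdot u}\,d\pi .$$
If each $b_k$ makes $Nu_k$ requests, about $Nn(u)$ distinct contents are requested, and a new request at $b_k$ falls outside them with probability about $m_k(u)$. The function $n$ is concave, and $\partial n/\partial u_k=m_k>0$. For a positive vector $\theta$, let $U(\theta)$ be the unique multiple of $\theta$ with $n(U(\theta))=c$. The map $U$ is continuous.

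The corresponding route probabilities are
$$R_{k,1}=a_k(1-m_k),\qquad R_{k,2}=(1-a_k)(1-m_k),\qquad R_{k,3}=m_k .$$
The mean hit time at $b_k$ is $h_k=a_k\tau_1+(1-a_k)\tau_2$. The mean service time and the service rate are
$$\sigma_k(u)=h_k+(\tau_3-h_k)m_k(u),\qquad \mu_k(u)=1/\sigma_k(u).$$
Each $\mu_k$ is nondecreasing in $u$. The miss-to-hit time ratio is
$$\kappa=\max_k\frac{\tau_3}{h_k}.$$

The characteristic time approximation uses the point $u^\circ=U(\lambda)=t^\circ\lambda$. It gives the *nominal load* $\rho_k=\lambda_k\sigma_k(u^\circ)$. For $\rho_k<1$, the Pollaczek–Khinchine formula, in the form of [1, Proposition 1], gives the *nominal delay*
$$T_k^\circ=\frac{\rho_k}{\lambda_k}+\frac{\lambda_k\sum_{i=1}^3R_{k,i}(u^\circ)\tau_i^2}{1-\rho_k}.\tag{1}$$

Put $w_k=m_k(u^\circ)$. Concavity of $n$ gives
$$n(u)=c\ \Longrightarrow\ w\cdot u\ge t^\circ\,w\cdot\lambda.\tag{2}$$

### B. Main Results

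**Theorem 1.** *Suppose that Assumption 1 holds and $\kappa<1+e^2$.*

*(a) If $\max_k\rho_k<1$, the network is stable for all large $N$, and the steady-state mean delay at each $b_k$ converges to $T_k^\circ$.*

*(b) If $\max_k\rho_k>1$, the network is unstable for all large $N$.*

**Theorem 2.** *Suppose that $k_3/k_2>1+e^2$. For every sufficiently large $K$, there is a sequence of networks with equal caches, satisfying Assumption 1 and $\max_k\rho_k<1$, that is unstable for all large $N$. Starting from empty queues, $\liminf_{t\to\infty}\mathbb E Q_1(t)/t>0$.*

Taking $k_2=1$ and $k_3=\kappa$ gives such networks for every $\kappa>1+e^2$.

**Theorem 3.** *Let $\kappa\ge2$.*

*(a) Under Assumption 1, if $\max_k\rho_k\le\ln\kappa/(4\kappa)$, the network is stable for all large $N$.*

*(b) There is a sequence of networks with ratio $\kappa$, satisfying Assumption 1 and $\max_k\rho_k\le800\ln\kappa/\kappa$, that is unstable for all large $N$.*

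### C. Fluid Model

We follow the fluid approach to stability [14], [18], except that the caches are scaled together with time. Let $D_k^N(t)$ be the number of services completed at $b_k$ by time $Nt$, divided by $N$. Set
$$\theta_-=\min\{1/\tau_3,\lambda_1,\dots,\lambda_K\},\qquad\theta_+=1/\tau_1 ,$$
and define $t_-\le t_+$ by $n(t_-\theta_+\mathbf 1)=n(t_+\theta_-\mathbf 1)=c$.

A *fluid path*, on $[0,H]$ or $[0,\infty)$, consists of $q(0)\in[0,\infty]^K$ and a Lipschitz function $D$ with $D(0)=0$ and $q(t):=q(0)+\lambda t-D(t)\ge0$. It must satisfy two conditions.

**(F1)** Almost everywhere, $\theta_-\le D_k'\le\theta_+$, and $D_k'\ge1/\tau_3$ where $q_k>0$.

For $t\ge t_+$, (F1) gives a unique $\beta(t)\in[t-t_+,t-t_-]$ such that
$$u(t):=D(t)-D(\beta(t))\quad\text{satisfies}\quad n(u(t))=c .$$
The interval $[\beta(t),t]$ is the *window* of past services that the caches remember.

**(F2)** For almost every $t>t_+$, $D_k'(t)\le\mu_k(u(t))$, with equality if $q_k(t)>0$.

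Note that $D_k'=\lambda_k$ almost everywhere on $\{q_k=0\}$.

We next measure the noise on a horizon $[0,NH]$. Let $J=\lceil(\theta_+H+1)N\rceil$. Let $S_{k,j}$ be the length of the $j$-th service started at $b_k$ after time 0. Let $s_{k,j}$ be its conditional mean just before its content is drawn. Define $\xi_N$ as the largest of the following quantities, over all $k$ and $l$.

1. The deviation $\sup_{t\le H}|A_k(Nt)/N-\lambda_kt|$, where $A_k$ counts arrivals.
2. The initial residual service time divided by $N$, and $\max_{j\le J}|\sum_{i\le j}(S_{k,i}-s_{k,i})|/N$.
3. The deviations
$$\Big|\frac{|W\cap\mathcal F_l|}N-a_ln(v)\Big|\quad\text{and}\quad\Big|\sum_{f\in W\cap\mathcal F_l}P_{k,f}-a_l(1-m_k(v))\Big|.$$
Here we choose any integer interval $I_i\subseteq[1,J]$ for each $b_i$, put $v_i=|I_i|/N$, and let $W$ be the set of contents of the chosen services.

A quantity is *negligible* if it is $o(N^{-j})$ for every $j$.

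**Lemma 1.** *(a) For all $H,\varepsilon>0$ there is $\omega>0$ such that $\mathbb P(\xi_N>\varepsilon)\le e^{-\omega/P_{\max}}$ for large $N$, uniformly in the initial state. In particular, this probability is negligible.*

*(b) Every sequence of sample paths with $N\to\infty$ and $\xi_N\to0$ has a subsequence along which $Q(0)/N$ and $D^N$ converge to a fluid path, the latter uniformly. Along it, the route probabilities at time $Nt$ converge to $R_{k,i}(u(t))$, locally uniformly on $(t_+,H]$. On that interval, the scaled busy time of $b_k$ converges to a function with derivative $\sigma_k(u)D_k'$.*

*Proof.* (a) The catalog has $O(N)$ contents, so $1/P_{\max}=O(N)$. Items 1 and 2 follow from Chernoff bounds for Poisson processes and for martingales whose increments have uniformly exponential tails.

In item 3, $\mathbb P(f\notin W)=\prod_i(1-P_{i,f})^{|I_i|}$. The sum over $l$ of the measures in Assumption 1 has the same first moments as $\pi$, so each $p_k$ is uniformly integrable. Hence the means of the two random sums converge to $a_ln(v)$ and $a_l(1-m_k(v))$, uniformly for bounded $v$. Occupancy indicators of independently thrown balls are negatively associated, so their nonnegative weighted sums obey Hoeffding's inequality [19]. Since $\sum_fP_{k,f}^2\le P_{\max}$, a union bound over the polynomially many choices of intervals proves (a).

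(b) By item 2, at most $J$ services start at each BS, and each lasts $o(N)$. The scaled busy time is therefore
$$\frac1N\sum_{j\le ND_k^N(t)}s_{k,j}+o(1).$$
It is 1-Lipschitz, and $\tau_1\le s_{k,j}\le\tau_3$. Thus, along a subsequence, it and $D_k^N$ have uniform limits $B_k$ and $D_k$ with $\tau_1\,dD_k\le dB_k\le\tau_3\,dD_k$. We have $B_k'\le1$, with equality where $q_k>0$. This proves (F1).

Fix $t>t_+$ and $0<s<t$, and let $W$ be the set of contents whose services end in $(Ns,Nt]$. By item 3,
$$|W\cap\mathcal F_l|/N\to a_l\,n(D(t)-D(s)).$$
If $s<\beta(t)$, list $l$ at time $Nt$ is therefore contained in $W\cap\mathcal F_l$ for large $N$. If $s>\beta(t)$, it contains $W\cap\mathcal F_l$. Let $s\to\beta(t)$ and use item 3 again. The probability that a request at $b_k$ hits list $l$ then tends to $a_l(1-m_k(u(t)))$.

The same argument applies at times $t_N\to t$, which gives local uniformity. Hence $dB_k=\sigma_k(u)\,dD_k$, and (F2) follows. ∎

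We use part (b) by contradiction: a bound that holds with a margin for all fluid paths also holds for all sample paths with $N$ large and $\xi_N$ small.

**Lemma 2.** *Let $Y:[0,\infty)^K\to[0,\infty)$ be nondecreasing and Lipschitz, with bounded sublevel sets. Write $Y_t=Y(Q(Nt)/N)$. Suppose there are $H,y_0,\varepsilon>0$ such that, for large $N$,*
$$\xi_N\le\varepsilon\ \text{ and }\ Y_0\ge y_0\quad\Longrightarrow\quad Y_H\le Y_0-1 .$$
*Then the network is stable for large $N$. For some constant $R$, the steady-state value of $\mathbb E[Y_0;Y_0>R]$ is negligible.*

*Proof.* We have $Y_H\le Y_0+Z$, where $Z$ is a constant times the number of arrivals divided by $N$. Each moment of $Z$ is bounded in $N$, and $Z$ is at most a constant $z_0$ on $\{\xi_N\le\varepsilon\}$. Put $X_t=(Y_t-y_0-z_0)^+$.

On $\{\xi_N\le\varepsilon\}$ we have $X_H\le(X_0-1)^+$, so $X_H^2-X_0^2\le-(X_0-1)^+$. Otherwise, $X_H^2-X_0^2\le2X_0Z+Z^2$. Lemma 1(a) and the Cauchy–Schwarz inequality give, from every initial state,
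$$\mathbb E[X_H^2-X_0^2]\le-\tfrac12(X_0-1)^++\varepsilon_N,$$
where $\varepsilon_N$ is negligible. The drift is at most $-1/4$ outside the finite set $\{X_0<2\}$, so Foster's criterion gives stability.

For a positive recurrent chain, if a nonnegative function has drift at most $-f+\varepsilon_N$ with $f\ge0$, then the stationary mean of $f$ is at most $\varepsilon_N$ [20, Theorem 14.3.7]. Thus $\mathbb E(X_0-1)^+\le2\varepsilon_N$. Take $R=y_0+z_0+2$. On $\{Y_0>R\}$ we have $Y_0\le R(X_0-1)^+$, which completes the proof. ∎

## IV. Networks Below the Threshold

In this section, $\kappa<1+e^2$. We bound the variation of the fluid departure rates, deduce that the fluid queues drain, and prove Theorem 1.

### A. Bounded Variation of the Departure Rates

**Lemma 3.** *There is $L\in(0,1)$ such that $\mu_k(v)\le r^L\mu_k(u)$ whenever $r\ge1$ and $v\le ru$.*

*Proof.* Choose $L\in(0,1)$ with $Le^{L+1}\ge\kappa-1$, and put $\eta_k=\tau_3/h_k-1$. The derivative of $z^L(1+\eta_ke^{-z})$ has the sign of
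$$L-\eta_k(z-L)e^{-z}\ \ge\ L-\eta_ke^{-L-1}\ \ge\ 0 .$$
Since $\sigma_k(u)=h_k\int p_k(1+\eta_ke^{-p\cdot u})\,d\pi$, it follows that $r^L\sigma_k(ru)\ge\sigma_k(u)$. Monotonicity of $\mu_k$ gives the claim. ∎

For a fluid path and $t\ge t_+$, define
$$\theta_k(t)=\begin{cases}\mu_k(u(t)),&q_k(t)>0,\\ \min\{\lambda_k,\mu_k(u(t))\},&q_k(t)=0.\end{cases}\tag{3}$$
Then $\theta_k(t)\in[\theta_-,\theta_+]$, and $D'=\theta$ almost everywhere.

**Lemma 4.** *The total variation of $\theta$ is bounded by a constant that depends neither on the fluid path nor on its horizon.*

*Proof.* Since $n(u(t))=c$, the coordinates of $u$ cannot all increase or all decrease between two times. Hence $\beta$ is nondecreasing and $(\theta_+/\theta_-)$-Lipschitz. Also, $t_-\theta_-\le u_k\le t_+\theta_+$. So $\ln u_k$ is Lipschitz, with a constant independent of the path. Define
$$\Gamma(t)=\int_{t_+}^t\max_k(\ln u_k)'(s)\,ds .$$
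The integrand is nonnegative because $\sum_km_k(u)u_k'=0$. For $s<t$ we have $u(t)\le e^{\Gamma(t)-\Gamma(s)}u(s)$. By Lemma 3,
$$e^{-L\Gamma(t)}\mu_k(u(t))\ \text{ is nonincreasing in } t.\tag{4}$$

We claim that $e^{-L\Gamma}\theta_k$ is also nonincreasing. Let $s<t$. If $\theta_k(s)=\mu_k(u(s))$, the required inequality follows from (4). Otherwise $q_k(s)=0$ and $\theta_k(s)=\lambda_k$, and there are two cases.

- If $q_k(t)=0$, then $\theta_k(t)\le\lambda_k$, which suffices.
- If $q_k(t)>0$, the queue grew between $s$ and $t$, so $\mu_k(u(r))<\lambda_k$ for some $r\in(s,t)$. By (4),
$$e^{-L\Gamma(t)}\theta_k(t)\le e^{-L\Gamma(r)}\lambda_k\le e^{-L\Gamma(s)}\theta_k(s).$$

This proves the claim. For $t\ge2t_+$, put
$$I(t)=\int_{\beta(t)}^te^{L\Gamma(s)}\,ds .$$
Since $u_k(t)=\int_{\beta(t)}^t\theta_k$, the ratio $u_k(t)/I(t)$ is the average of the nonincreasing function $e^{-L\Gamma}\theta_k$ over the window, with weight $e^{L\Gamma}$. Both ends of the window move to the right, so this ratio is nonincreasing.

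Consequently $(\ln u_k)'\le(\ln I)'$ for every $k$, and so $\Gamma'\le(\ln I)'$ almost everywhere. Since $t_-\le I(t)\le t_+e^{L\Gamma(t)}$, integration gives
$$(1-L)\,\Gamma(t)\le\Gamma(2t_+)+\ln(t_+/t_-).$$
Thus $\Gamma$ is uniformly bounded. Finally, $\ln\theta_k$ is the sum of the nonincreasing function $\ln\theta_k-L\Gamma$ and the nondecreasing function $L\Gamma$, and both are uniformly bounded. ∎

### B. Draining of the Fluid Queues

The quantity $w\cdot q$ is the nominal number of misses in the backlog. We show that it decreases at a positive rate, apart from a bounded error. The comparison of smallest coordinate ratios used here is a standard device for monotone scalable maps; see, e.g., [21].

**Lemma 5.** *If $\max_k\rho_k<1$, there are $\delta,M_0>0$ such that every fluid path satisfies*
$$w\cdot(D(t)-\lambda t)\ge\delta\,\big|\{s\le t:q(s)\ne0\}\big|-M_0,$$
*where $|\cdot|$ denotes Lebesgue measure.*

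*Proof.* For a nonempty set $\mathcal B$ of indices, let $\theta^{\mathcal B}(u)$ have coordinates $\mu_k(u)$ for $k\in\mathcal B$ and $\lambda_k$ otherwise. We first show that
$$U(\theta^{\mathcal B}(u))=u\ \Longrightarrow\ w\cdot\theta^{\mathcal B}(u)>w\cdot\lambda.\tag{5}$$

Write $u=t\,\theta^{\mathcal B}(u)$, and let $k$ attain $r=\min_ju_j/u_j^\circ$. Since $n(u)=n(u^\circ)$, we have $r\le1$. If $r=1$, then $u=u^\circ$, and we choose $k\in\mathcal B$.

If $k\in\mathcal B$, Lemma 3 gives
$$t=\frac{u_k}{\mu_k(u)}\le\frac{ru_k^\circ}{r^L\mu_k(u^\circ)}\le\rho_kt^\circ<t^\circ .$$
If $k\notin\mathcal B$, then $t=u_k/\lambda_k=rt^\circ<t^\circ$. In both cases (5) follows from (2).

By compactness, there are $\delta,\varepsilon>0$ such that, for all nonempty $\mathcal B$ and all $u\in[t_-\theta_-,t_+\theta_+]^K$,
$$\|U(\theta^{\mathcal B}(u))-u\|\le\varepsilon\ \Longrightarrow\ w\cdot(\theta^{\mathcal B}(u)-\lambda)\ge\delta.\tag{6}$$

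For almost every $s\ge2t_+$ with $q(s)\ne0$, we have $D'(s)=\theta(s)=\theta^{\mathcal B}(u(s))$, where $\mathcal B=\{k:q_k(s)>0\}$. Also, $u(s)=U(\bar\theta(s))$, where $\bar\theta(s)$ is the average of $D'$ over the window.

The map $U$ is uniformly continuous on $[\theta_-,\theta_+]^K$. So (6) applies unless the variation of $\theta$ on $[s-t_+,s]$ exceeds a fixed positive constant. By Lemma 4, these exceptional times have uniformly bounded measure. They and the interval $[0,2t_+]$ contribute a bounded error. Where $q=0$, we have $D'=\lambda$ almost everywhere. Integration proves the lemma. ∎

**Lemma 6.** *If $\max_k\rho_k<1$, then for each $R$ there is $H_R>t_+$ such that every fluid path with $w\cdot q(0)\le R$ has $q(t)=0$ and $u(t)=u^\circ$ for $t\ge H_R$.*

*Proof.* By Lemma 5, the set $\{q\ne0\}$ has measure at most $(R+M_0)/\delta$. Given $\varepsilon\in(0,t_+)$, take $H_R$ large enough that some interval $[s,s+3t_+]\subseteq[0,H_R]$ meets this set in measure less than $\varepsilon$.

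On $[s+t_+,s+3t_+]$, the window average $\bar\theta$ is within $O(\varepsilon)$ of $\lambda$. For small $\varepsilon$, $u=U(\bar\theta)$ is then so close to $u^\circ$ that $\mu_k(u)>\lambda_k$ for all $k$. Hence $q$ is nonincreasing there. It vanishes somewhere in $[s+t_+,s+2t_+]$, and therefore on all of $[s+2t_+,s+3t_+]$.

Whenever $q=0$ on $[t-t_+,t]$, we have $u(t)=u^\circ$. By continuity, $\mu_k(u)>\lambda_k$ for a short time after $t$, so $q$ remains zero. Thus $q$ never leaves zero again. ∎

### C. Proof of Theorem 1(a)

*Stability.* Take $Y(q)=w\cdot q$, choose $H$ with $\delta H-M_0\ge2$, and let $y_0=(\theta_+H+1)\sum_kw_k$. If $Y_0\ge y_0$, some initial queue has length at least $(\theta_+H+1)N$. Every limiting fluid path then has $q\ne0$ on $[0,H]$, and Lemma 5 gives $w\cdot(\lambda H-D(H))\le-2$. By Lemma 1(b), the hypothesis of Lemma 2 holds, and stability follows.

*Delay.* Start in steady state. Take $R$ from Lemma 2, and now use the horizon $H=H_R+1$. Fix $k$ and a small $\varepsilon>0$. By Lemmas 1, 2 and 6, the following statements hold outside an event $E$ of negligible probability.

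- Throughout $[NH_R,NH]$, the route probabilities at $b_k$ are within $\varepsilon$ of $R_{k,i}(u^\circ)$.
- BS $b_k$ is idle at some moment of this period, since its limiting busy fraction is $\rho_k<1$.

The event $E$ does not affect the limiting mean. Indeed, by stationarity,
$$\mathbb E[Q_k(NH);E]\le\frac N{w_k}\big(R\,\mathbb P(E)+\mathbb E[Y_0;Y_0>R]\big)\to0 .$$

Attach to each request an independent uniform variable and an independent unit exponential variable. Generate its route from the first by inverse transform, draw its content conditionally on the route, and use the second for its service time.

Let $Q^+$ and $Q^-$ be M/G/1 queues that are empty at time $NH_R$ and receive the later requests of $b_k$, with the same attached variables. Their route distributions are obtained from the nominal one by moving the first two cumulative probabilities by $2\varepsilon$, truncated to $[0,1]$. They move down for $Q^+$ and up for $Q^-$.

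Outside $E$, each of these requests that starts service by time $NH$ has a service time between its two comparison service times. Hence
$$Q^-(NH)\le Q_k(NH)\le Q^+(NH),$$
where the upper comparison starts at the idle moment.

For small $\varepsilon$, both comparison queues are stable. Their lengths increase stochastically to their stationary laws, so they are uniformly integrable and their means converge. Let $N\to\infty$ and then $\varepsilon\to0$. The Pollaczek–Khinchine formula gives $\mathbb EQ_k\to\lambda_kT_k^\circ$, and Little's law completes the proof. ∎

### D. Proof of Theorem 1(b)

Suppose that the network is stable for infinitely many $N$. We show that $\rho_k\le1$ for all $k$.

In steady state, $\mathbb ED^N(t)=\lambda t$. The departures of each BS are dominated by a Poisson process of rate $\theta_+$, which gives tightness and uniform integrability. By Lemma 1 and Skorokhod's representation theorem, a subsequence converges in law to a random fluid path on $[0,\infty)$ with $\mathbb ED(t)=\lambda t$.

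By Lemma 4, $\theta(t)$ converges to a random vector, whose mean must be $\lambda$. Let $\Theta$ be the compact support of its law. Passing to the limit in (3), every $\theta\in\Theta$ satisfies
$$\theta_k\le\mu_k(U(\theta)),\qquad\theta_k\in\{\lambda_k,\ \mu_k(U(\theta))\}.\tag{7}$$

Write $U(\theta)=t(\theta)\theta$. Choose $\theta^*\in\Theta$ minimizing $t(\theta)$, and put $u^*=U(\theta^*)$. Let
$$r=\min_{\theta\in\Theta,\ k}\ U_k(\theta)/u_k^*\le1,$$
with the minimum attained at $(\hat\theta,k)$.

Suppose $r<1$. By Lemma 3 and (7), every $\theta\in\Theta$ satisfies
$$\mu_k(U(\theta))\ge r^L\mu_k(u^*)\ge r^L\theta_k^* .$$
On the other hand,
$$\hat\theta_k=\frac{ru_k^*}{t(\hat\theta)}\le r\theta_k^*<r^L\theta_k^*.$$
So (7) forces $\hat\theta_k=\lambda_k$, and $\lambda_k<r^L\theta_k^*$. Applying (7) again gives $\theta_k\ge\lambda_k$ on all of $\Theta$, with strict inequality at $\theta^*$. This contradicts the fact that the mean is $\lambda$.

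Hence $r=1$. Since $n$ is strictly increasing, $U(\theta)=u^*$ on $\Theta$. The mean $\lambda$ is then a multiple of $u^*$, so $u^*=u^\circ$. Averaging (7) gives $\lambda_k\le\mu_k(u^\circ)$ for every $k$. ∎

## V. Networks Above the Threshold

Above the threshold, a BS can have both a fast and a slow operating point. This alone does not imply instability, because a finite network eventually leaves either one. We construct networks in which entering the slow regime is exponentially more likely than leaving it.

### A. Proof of Theorem 2

*Construction.* Each BS requests uniformly from its own set of $N$ contents. These sets are disjoint, and each is spread evenly over the $K$ homes. Then
$$a_k=\frac1K,\qquad P_{\max}=\frac1N,\qquad n(u)=\sum_k(1-e^{-u_k}).$$
All BSs have the same mean hit time $h\le\tau_2$. Write $\sigma(v)=h+(\tau_3-h)e^{-v}$ and $\mu=1/\sigma$. With $\nu=1/(2\tau_3)$, put
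$$g(v)=v\sigma(v),\qquad G(v)=1-e^{-v}+(K-1)(1-e^{-\nu g(v)}).$$

The hypothesis gives $g'(2)\le\tau_2-(\tau_3-\tau_2)e^{-2}<0$. Also $\nu g(2)\le1$. Hence $G'(2)<0$ for all large $K$. Since $G<K$ and $G(v)\to K$ as $v\to\infty$, the function $G$ attains its minimum over $[2,\infty)$ at some $y>2$. Set
$$c=G(y)<G(2),\qquad C_l=\lfloor cN/K\rfloor,\qquad\lambda_1=\mu(y)>\mu(2).$$

For $|\varepsilon|\le1/2$, let $\mathcal N(\varepsilon)$ be the network with $\lambda_k=(1+\varepsilon)\nu$ for $k\ge2$. In $\mathcal N(0)$ we have $t^\circ=g(y)$ and $\rho_1=1$. For $\varepsilon>0$, the network $\mathcal N(-\varepsilon)$ has a larger $t^\circ$. Thus it has $\rho_1<1$, and $\rho_k\le1/2$ for $k\ge2$. We prove that it is unstable for a small fixed $\varepsilon>0$.

Divide scaled time into blocks of length $H_0\ge4\tau_3$, where $H_0\ge t_+$ for all these networks. Choose $\zeta>0$ so small that
$$1-e^{-2}+(K-1)\big(1-e^{-\nu(2-\zeta)\sigma(2)}\big)>c,\qquad\mu(2)+\zeta/H_0<\lambda_1.\tag{8}$$
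Call a block *slow* if
$$D_1^N(t)-D_1^N(s)\le\mu(2)(t-s)+\zeta\quad\text{for all } s\le t \text{ in the block}.$$
We use the same term for fluid paths. By (F1), a fluid queue with $k\ge2$ drains at rate at least $1/(4\tau_3)$ and then stays empty.

*Step 1: slow blocks persist.* Consider a fluid path of $\mathcal N(0)$ on two blocks. Suppose that the first block is slow and $q_k(0)=0$ for $k\ge2$.

If $u_1\ge2$ somewhere in the second block, let $t$ be the first such time. By (F2), $D_1'\le\mu(2)$ on $(H_0,t)$, so
$$2\le u_1(t)\le\mu(2)(t-\beta(t))+\zeta .$$
Then $u_k(t)=\nu(t-\beta(t))\ge\nu(2-\zeta)\sigma(2)$ for $k\ge2$. By (8), $n(u(t))>c$, a contradiction. Thus $D_1'\le\mu(2)$ in the second block.

Lemma 1(b) now gives $\varepsilon_0>0$ with the following property for large $N$. If the first block is slow, $Q_k(0)\le\varepsilon_0N$ for $k\ge2$, and $\xi_N\le\varepsilon_0$, then the second block is slow.

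This is a statement about sample paths. It therefore applies to $\mathcal N(-\varepsilon)$, with $\xi_N$ still measured against the arrival rates of $\mathcal N(0)$. For small $\varepsilon$, the change of rates adds at most $\varepsilon_0/2$ to item 1, and the tail bounds in Lemma 1(a) are uniform in $\varepsilon$.

Start $\mathcal N(-\varepsilon)$ with empty queues. Each queue with $k\ge2$ is dominated by an M/M/1 queue of load $1/2$, so $\mathbb P(Q_k(t)>x)\le2^{-x}$ at all times. Hence there is $\omega\in(0,\ln2)$, independent of small $\varepsilon$, such that for large $N$ and all $j$,
$$\mathbb P(\text{block } j\text{ is slow and block } j+1\text{ is not})\le e^{-\omega N}.\tag{9}$$

*Step 2: slow blocks are easy to reach.* Consider a fluid path of the more heavily loaded network $\mathcal N(+\varepsilon)$, with $q_k(0)\le1$ for $k\ge2$. These queues are empty after the first block. Define
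$$\Phi(v,z,\varepsilon)=1-e^{-v}+(K-1)\big(1-e^{-(1+\varepsilon)\nu v\sigma(z)}\big).$$
Let $\bar z=\max\{2,H_0\theta_+\}$, which bounds $u_1$.

Suppose that $z\in[2,\bar z]$, $t\ge2H_0$, and $u_1\le z$ on $[t-H_0,t]$. With $v=u_1(t)$, (F2) gives $t-\beta(t)\ge v\sigma(z)$. Therefore
$$\Phi(v,z,\varepsilon)\le c\le G(z)=\Phi(z,z,0).$$
Uniformly on the compact range considered, $\Phi$ is Lipschitz in $v$, and $\partial_\varepsilon\Phi(z,z,\varepsilon)$ is bounded below by a positive constant. So $v\le z-c_1\varepsilon$, where $c_1>0$ is independent of $z$ and $\varepsilon$. By continuity, $u_1$ cannot return to $z$, and this bound holds at all later times.

Apply this once per block, starting from $z=\bar z$. For some $M=O(1/\varepsilon)$, we get $u_1\le2$ throughout block $M$. By Lemma 1, from every state with $Q_k\le N$ for $k\ge2$, block $M$ of $\mathcal N(+\varepsilon)$ is slow with probability at least $1/2$ for large $N$.

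The laws $\mathbb P_+$ and $\mathbb P_-$ of $\mathcal N(\pm\varepsilon)$ differ only in $K-1$ Poisson rates. Over $M$ blocks, their relative entropy is $O(\varepsilon^2MN)=O(\varepsilon N)$. Every event $E$ satisfies
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\ge\mathbb P_+(E)\ln\frac1{\mathbb P_-(E)}-\ln2 .$$
Thus, from the same states, block $M$ of $\mathcal N(-\varepsilon)$ is slow with probability at least $\frac14e^{-c_2\varepsilon N}$, where $c_2$ is independent of $\varepsilon$.

*Step 3: late blocks are slow with high probability.* Fix a small $\varepsilon$ with $c_2\varepsilon<\omega/4$, and put $\ell=\lceil e^{\omega N/2}\rceil$. For $j\ge\ell M$, divide the $\ell M$ blocks ending with block $j$ into $\ell$ runs of $M$ blocks.

By Step 2 and the Markov property, the probability that no run ends with a slow block is at most
$$\big(1-\tfrac14e^{-c_2\varepsilon N}\big)^\ell+\ell K2^{-N}.$$
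By (9), the probability that a slow block among these is followed by one that is not slow is at most $\ell Me^{-\omega N}$. Hence block $j$ is slow with probability $1-o(1)$, uniformly in $j$.

Departures are dominated by a Poisson process of rate $\theta_+$. So the mean departure rate of $b_1$ in block $j$ is at most $\mu(2)+\zeta/H_0+o(1)$. By (8), this is below $\lambda_1$ for large $N$, and $\mathbb EQ_1(t)$ grows linearly.

In a stable network started from its recurrent state with empty queues, $Q_1(t)/t$ would tend to zero in probability, and hence in mean by Poisson domination. The network is therefore unstable. ∎

### B. Proof of Theorem 3(a)

Put $\rho=\max_k\rho_k$. The function $\sigma_k$ is log-convex, and $\sigma_k(0)=\tau_3\le\kappa\sigma_k(u^\circ)$. Hence
$$\lambda_k\sigma_k(\phi u^\circ)\le\rho\kappa^{1-\phi}\qquad(0\le\phi\le1).\tag{10}$$

As in the phase analysis of paging [22], divide a fluid path into phases by setting $s_0=t_+$ and $n(D(s_{j+1})-D(s_j))=c$. Within phase $j$, let
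$$\phi(t)=\min_k\frac{D_k(t)-D_k(s_j)}{u_k^\circ}\le1 .$$
We have $u(t)\ge D(t)-D(s_j)\ge\phi(t)u^\circ$ and $D_k'\ge\min\{\lambda_k,\mu_k(u)\}$. By (10),
$$t^\circ\phi'\ge\min\{1,\kappa^{\phi-1}/\rho\}.$$
The time in a phase during which $\phi<1/4$ is therefore at most
$$t^\circ\int_0^{1/4}(1+\rho\kappa^{1-\phi})\,d\phi\le t^\circ\Big(\frac14+\frac{\rho\kappa}{\ln\kappa}\Big)\le\frac{t^\circ}2 .$$
During the rest of the phase, $\mu_k(u)\ge e\lambda_k$ for all $k$, because $\rho\kappa^{3/4}\le\kappa^{-1/4}\ln\kappa^{1/4}\le1/e$.

Let $x=w\cdot D(H)/(w\cdot\lambda)$. By (2), at most $x/t^\circ$ phases are completed by time $H$. So a BS that is backlogged throughout $[0,H]$ satisfies
$$D_k(H)/\lambda_k\ge e\Big(H-t_+-\frac{x+t^\circ}2\Big).$$

Now take
$$Y(q)=\frac e2\,\frac{w\cdot q}{w\cdot\lambda}+\max_k\frac{q_k}{\lambda_k}.$$
If $Y_0$ is large enough in terms of $H$ and $\xi_N$ is small, the BS attaining the maximum at time $H$ started with at least $(\theta_+H+1)N$ requests. Along fluid limits, the increment $Y_H-Y_0$ is thus at most
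$$\frac e2(H-x)+H-e\Big(H-t_+-\frac{x+t^\circ}2\Big)=\Big(1-\frac e2\Big)H+e\Big(t_++\frac{t^\circ}2\Big).$$
This is below $-2$ for large $H$. Lemmas 1(b) and 2 give stability. ∎

### C. Proof of Theorem 3(b)

Use the disjoint uniform catalogs of Theorem 2, but let $b_1$ be the home of every content. Set $\tau_3=1$ and $\tau_1=\tau_2=1/\kappa$. With $\nu=1/\kappa$, let
$$\lambda_1=400\ln\kappa,\qquad\lambda_k=\nu\ \ (k\ge2),\qquad c=(K-1)(1-e^{-\nu/200}),$$
and let $C_1=\lfloor cN\rfloor$. For large $K$ we have $t^\circ\ge1/400$, so $m_1(u^\circ)\le1/\kappa$ and $\rho_1\le800\ln\kappa/\kappa$. The other nominal loads are at most $1/\kappa$.

Use blocks of real length $N/100$. Call a block a *flush* if $b_2,\dots,b_K$ complete requests for at least $C_1$ distinct contents in it. After a flush, the cache holds only contents served in that block.

To bound the probability of a flush, stretch all service times of $b_k$, for $k\ge2$, to mean $\tau_3$. This can only reduce its completions, and it makes these BSs independent given the initial state. By Chernoff bounds, each stretched BS serves at least $N(1-e^{-\nu/150})$ distinct contents, except with probability $e^{-\omega'N}$. Here $\omega'>0$ is independent of $K$ and of the initial state. A flush can fail only if a fixed positive fraction of these BSs fail. So, for large $K$ and $N$, it fails with probability at most $e^{-N}$ from every state.

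Call a state *cold* if at most $N/4$ contents of $b_1$'s catalog are cached. From a cold state, each of the next $\lfloor N/4\rfloor-1$ services started at $b_1$ is a miss with conditional probability at least $1/2$. Its length $S$ therefore satisfies $\mathbb E[e^{-S}\mid\text{past}]\le3/4$. For large $N$, all these services end within one block with probability at most
$$e^{N/100}(3/4)^{N/4-2}\le e^{-N/20}.$$
Thus, except with probability $2e^{-N/20}$, a block that starts cold has at most $N/4$ departures from $b_1$ and ends cold.

Conversely, start from any state and fix a content $f$ in $b_1$'s catalog that is not in service. Consider the following sequence of events.

1. BS $b_1$ starts no service for $f$ in the first block. The probability of this is bounded below independently of $N$. A flush then removes $f$.
2. BS $b_1$ starts a service in the second block, and the first such service is for $f$. This has conditional probability at least $1/(2N)$.
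3. This miss lasts longer than two blocks. This has conditional probability $e^{-N/50}$.

A flush in the third block then leaves a cold state. Subtracting the probability that either flush fails, the state after three blocks is cold with probability at least $e^{-N/40}$ for large $N$.

Repeat Step 3 of the proof of Theorem 2 with $\ell=\lceil e^{N/30}\rceil$ runs of three blocks. Every sufficiently late block starts cold with probability $1-o(1)$. The long-run mean departure rate of $b_1$ is at most $25+o(1)<\lambda_1$, so the network is unstable. ∎

## VI. Numerical Examples

We evaluate the threshold in closed form for the parameters of [1], namely $k_3=20$ and Zipf exponent $0.5$. With equal caches,
$$\kappa=\frac{20K}{1+(K-1)k_2}.$$

**Impact of the number of BSs.** For the value $k_2=4$ used in [1], we have $\kappa\le8<1+e^2$ for every $K\ge2$. Formula (1) is then asymptotically exact under hashed LRU whenever all nominal loads are below one.

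**Impact of the links among BSs.** For $K=3$, Theorem 1 applies whenever $k_2\ge3.08$. If $k_2\le2.38$, Theorem 2 gives larger clusters, with other popularity profiles, in which (1) predicts a finite delay although a queue diverges. Faster cooperation links can therefore remove the guarantee that the formula is valid.

## VII. Conclusion

We analyzed a fixed number of BS queues that share large hashed LRU caches, under independent Poisson requests, exponential service times and Assumption 1. The findings are as follows.

- If $\kappa<1+e^2$, the nominal loads determine stability away from the boundary $\max_k\rho_k=1$. When they are all below one, the delay formula for fixed placements is asymptotically exact.
- For every $\kappa>1+e^2$, nominal loads below one do not guarantee stability.
- As $\kappa\to\infty$, the nominal load that is safe in all such networks is of order $\ln\kappa/\kappa$.

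We have not settled the case $\kappa=1+e^2$ or the exact safe load above the threshold.
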